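\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\dnorm}{\mathcal{N}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\bsc}{\boldsymbol{c}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsy}{\boldsymbol{y}}
\newcommand{\bsz}{\boldsymbol{z}}
\newcommand{\okap}{\overline{\kappa}}
\newcommand{\tran}{\mathsf{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

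\title{A dimension-free quasi-Monte Carlo rate\\ for radial basis functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that there are $n$-point equal weight rules that integrate radial basis functions on $\real^d$ with error $O(\log^C(n)/n)$, where no constant depends on $d$. The inputs may be independent, with arbitrary variances and uniformly subexponential standardized tails, or they may have any isotropic log-concave distribution. One set of nodes, depending on the input distribution, serves for every center, every bandwidth and every profile that is positive definite in all dimensions and equals one at the origin. The same nodes attain this rate in relative error for all generalized multiquadrics with exponent in $(0,1]$. The rate is optimal up to logarithms. It cannot be attained for ridge functions, for translates of Keister's function, or for Gaussians with a separate free bandwidth in each coordinate.
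\end{abstract}

\section{Introduction}

Radial basis functions (RBFs) $\phi(\Vert\bsx-\bsc\Vert)$ are the building blocks of scattered data interpolation, kriging and kernel density estimation. \cite{ho23} found that some of them have a simple structure in high dimension. For $d$ independent inputs satisfying moment conditions, generalized multiquadrics have mean dimension $1+O(1/d)$, so they are close to additive. Gaussian RBFs can have a much larger mean dimension.

Low mean dimension is the customary explanation when quasi-Monte Carlo (QMC) integration succeeds in high dimension. That raises the question of whether RBFs can be integrated at the QMC rate of about $1/n$, however large $d$ is. Mean dimension does not settle this. It describes one function at a time, and it gives no rate for the part of that function which is not additive.

We show that the answer is yes, simultaneously for all RBFs that are positive definite in every dimension, when the inputs are independent with light tails or are isotropic and log-concave. As an example, let $\bsx$ be any Gaussian vector in $\real^d$ and let $n\ge3$. Then there are nodes $\bsx_1,\dots,\bsx_n$ such that every function
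$$
f(\bsx)=\beta_0+\sum_{k\ge1}\beta_k\,\phi_k(\Vert\bsx-\bsc_k\Vert)
$$
satisfies
\begin{align}\label{eq:kh}
\Bigl|\frac1n\sum_{i=1}^nf(\bsx_i)-\e f(\bsx)\Bigr|\le\frac{(C\log n)^C}{n}\sum_{k\ge1}|\beta_k|
\end{align}
for an absolute constant $C$. The centers $\bsc_k$ are arbitrary, and the $\phi_k$ can be Gaussian, inverse multiquadric or Mat\'ern profiles of any widths, with $\phi_k(0)=1$. This is an inequality of Koksma--Hlawka type in which $d$ does not appear, although all the variables may be equally important.

The closest earlier results concern coresets for kernel density estimates. For one fixed positive definite kernel, under Lipschitz and decay conditions, \cite{pt20} obtain error $O(\sqrt{d\log n}/n)$ uniformly over centers for an arbitrary data set. Random sampling gives $O(n^{-1/2})$. They also show that subsets of a general data set cannot beat $\min(\sqrt d/n,n^{-1/2})$. \cite{kl19} and \cite{br23} improve the logarithm under further conditions, and \cite{hhhw23} reach $\sqrt d/n$, up to logarithms, for the distance function. Kernel thinning \citep{dm21,cgsdm25} gives related bounds that depend on the dimension or on an approximate rank. For $\bsx\sim\dnorm(0,I)$ with $d\ge n$, a bound of order $\sqrt d/n$ is no better than the Monte Carlo rate. We remove the factor $\sqrt d$.

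Weighted space theory for QMC, surveyed by \cite{dks13}, does give dimension-free rates near $1/n$. It applies, for instance, to uniform inputs on the unit cube and Gaussian RBFs of width at least a constant times $\sqrt d$ centered in that cube. Its bounds deteriorate as the RBF narrows, and they rely on mixed derivatives and a product measure.

The main step of our proof is a coupling. Each node is generated by the stochastic localization process of \cite{eld13}, and the $n$ driving Brownian motions are correlated so that their effects on the integration error nearly cancel. For $d$ inputs of equal variance and a wide Gaussian RBF, the sum of the $n$ function values then fluctuates about as much as a single value does, which is $d^{-1/2}$. Taking a supremum over centers costs a factor of about $d^{1/2}$, and so the dimension drops out. Steering Brownian increments in this way goes back to the discrepancy algorithm of \cite{ban10}. Our cancellation step is a matrix version of the vector colorings of \cite{nik13}, proved by the Gaussian fixed point idea of \cite{lss22} and \cite{cgrt22}.

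The rest of the paper is arranged as follows. Section~\ref{sec:notation} has notation and background. Section~\ref{sec:main} states the main theorems and derives them from four propositions. Section~\ref{sec:mq} treats generalized multiquadrics. Section~\ref{sec:lower} gives lower bounds, including one for Keister's function, and Section~\ref{sec:disc} discusses what remains open. The four propositions are proved in appendices.

\section{Notation and elementary results}\label{sec:notation}

The random input is $\bsx=(x_1,\dots,x_d)$ and the nodes are $\bsx_1,\dots,\bsx_n\in\real^d$, with $n\ge3$. For a matrix, $\Vert\cdot\Vert$ is the operator norm, $\Vert\cdot\Vert_F$ is the Frobenius norm and $\preceq$ is the positive semi-definite order. The letter $C$ denotes an absolute constant that can change from one use to the next.

\subsection{Radial basis functions}

For $t\ge0$ and $\bsc\in\real^d$ let
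$$
g_{t,\bsc}(\bsx)=\exp(-t\Vert\bsx-\bsc\Vert^2).
$$
This function takes values in $(0,1]$ and is $\sqrt t$-Lipschitz in $\bsx$ and in $\bsc$. The radial discrepancy of the nodes is
$$
\disc(\bsx_1,\dots,\bsx_n)=\sup_{t\ge0,\ \bsc\in\real^d}\Bigl|\frac1n\sum_{i=1}^ng_{t,\bsc}(\bsx_i)-\e g_{t,\bsc}(\bsx)\Bigr|.
$$
By Schoenberg's theorem \citep[Chapter 3]{fass07}, a continuous profile with $\phi(0)=1$ is positive definite in every dimension exactly when $\phi(r)=\int e^{-tr^2}\pi(\mathrm{d}t)$ for a probability measure $\pi$ on $[0,\infty)$. For such profiles the left side of~\eqref{eq:kh} is therefore at most $\disc(\bsx_1,\dots,\bsx_n)\sum_{k\ge1}|\beta_k|$.

\subsection{Variance bounds}

Let $\bsz\in\real^m$ have independent components and let $\bsz'$ be an independent copy. Write $\bsz_{-j}{:}z'_j$ for $\bsz$ with component $j$ replaced by $z_j'$. The fact that mean dimension is at least one is the inequality of \cite{es81},
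\begin{align}\label{eq:es}
\var(h(\bsz))\le\frac12\sum_{j=1}^m\e\bigl((h(\bsz_{-j}{:}z'_j)-h(\bsz))^2\bigr).
\end{align}

For log-concave $\bsz\in\real^m$ we use instead the theorem of \cite{kla23} that
\begin{align}\label{eq:kls}
\var(h(\bsz))\le C\log(2m)\,\Vert\cov(\bsz)\Vert\,\e\Vert\nabla h(\bsz)\Vert^2.
\end{align}
We call $\bsz$ isotropic if it has mean zero and identity covariance. In that case~\eqref{eq:kls} and the Gromov--Milman theorem give, for $1$-Lipschitz $h$,
\begin{align}\label{eq:conc}
\Pr(|h(\bsz)-\e h(\bsz)|\ge u)\le C\exp\bigl(-u/(C\sqrt{\log(2m)})\bigr).
\end{align}
If the density of $\bsz$ is $e^{-s\Vert\bsz\Vert^2/2}$ times a log-concave function, then the Brascamp--Lieb inequality gives
\begin{align}\label{eq:bl}
\var(h(\bsz))\le s^{-1}\e\Vert\nabla h(\bsz)\Vert^2.
\end{align}
See \cite{kl24} for these facts.

\section{Dimension-free integration}\label{sec:main}

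\subsection{Assumptions on $\bsx$}

Radial discrepancy is unchanged by translating, rotating or rescaling $\bsx$ together with the nodes. We take $\e\bsx=0$ and discard constant components, so that $\sigma_j^2=\var(x_j)>0$. Our moment condition is that
\begin{align}\label{eq:moment}
(\e|x_j|^q)^{1/q}\le\kappa\sigma_j<\infty,\quad1\le j\le d,
\end{align}
for some $q\ge4$ and $\kappa\ge1$. The variances are unrestricted. Every log-concave $\bsx$ satisfies~\eqref{eq:moment} with $\kappa=Cq$, and for such $\bsx$ we take $q=4\log n$.

We write $a\lesssim b$ when $a\le(C\kappa n^{1/q}\log n)^C\,b$, and we put $\okap=\kappa(10n)^{1/q}$. If $\bsy$ is any subvector of $\bsx$ and $R^2=\e\Vert\bsy\Vert^2$, then Minkowski's inequality gives $(\e\Vert\bsy\Vert^q)^{1/q}\le\kappa R$. The Markov and Paley--Zygmund inequalities then give
\begin{align}
\Pr(\Vert\bsy\Vert>\okap R)&\le1/(10n),\quad\text{and}\label{eq:tail}\\
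\Pr\bigl(\Vert\bsy-\bsc\Vert^2\ge(R^2+\Vert\bsc\Vert^2)/2\bigr)&\ge1/(16\kappa^4)\quad\text{for all $\bsc$}.\label{eq:pz}
\end{align}

\subsection{Main results}

\begin{theorem}\label{thm:indep}
Let $\bsx\in\real^d$ have independent components satisfying~\eqref{eq:moment}. For every $n\ge3$ there are nodes with
$$
\disc(\bsx_1,\dots,\bsx_n)\le\frac{(C\kappa n^{1/q}\log n)^C}{n}.
$$
\end{theorem}

\begin{theorem}\label{thm:lc}
Let $\bsx\in\real^d$ consist of one or more independent log-concave subvectors, each with covariance a multiple of the identity. For every $n\ge3$ there are nodes with
$$
\disc(\bsx_1,\dots,\bsx_n)\le\frac{(C\log n)^C}{n}.
$$
\end{theorem}

\begin{remark}
Theorem~\ref{thm:indep} is meant for large $q$. If $\e\exp(|x_j|/(b\sigma_j))\le2$ for all $j$, then $q=4\log n$ gives the bound $(Cb\log n)^C/n$. If each standardized moment is bounded uniformly in $j$ and $d$, the bound is $n^{-1+o(1)}$. Both theorems cover every Gaussian distribution, after a rotation. Theorem~\ref{thm:lc} covers the uniform distribution on every isotropic convex body.
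\end{remark}

By a factor we mean a component of $\bsx$ in Theorem~\ref{thm:indep} and one of the independent subvectors in Theorem~\ref{thm:lc}. Most of the work is in the appendices. Proposition~\ref{prop:low} gives discrepancy $C\sqrt m\log^2(n)/n$ for any distribution on $\real^m$. Proposition~\ref{prop:narrow} gives a number $K$ with $1\le K\lesssim1$ such that
\begin{align}\label{eq:narrow}
\sum_{j=1}^d\min(1,t\sigma_j^2)\ge K\quad\Longrightarrow\quad\sup_{\bsc}\e g_{t,\bsc}(\bsx)\le\frac1n.
\end{align}
Propositions~\ref{prop:middle} and~\ref{prop:last} extend a set of nodes by one block of coordinates at a time.

\begin{proof}[Proof of Theorems~\ref{thm:indep} and~\ref{thm:lc}]
Let $R^2=\e\Vert\bsx\Vert^2$. We find nodes with $\disc\lesssim1/n$ that also satisfy
\begin{align}\label{eq:nodenorm}
\Vert\bsx_i\Vert\le\okap R,\quad 1\le i\le n.
\end{align}
If $d\le K$, apply Proposition~\ref{prop:low} to the distribution of $\bsx$ given $\Vert\bsx\Vert\le\okap R$. By~\eqref{eq:tail}, the conditioning changes each $\e g_{t,\bsc}(\bsx)$ by at most $1/n$.

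Now let $d>K$, and rescale $\bsx$ so that
\begin{align}\label{eq:scale}
\sum_{j=1}^d\min(1,\sigma_j^2)=K.
\end{align}
It is enough to treat $t\le1$. Indeed, for $t>1$ we have $0\le g_{t,\bsc}\le g_{1,\bsc}$. By~\eqref{eq:narrow}, both the mean and the node average of $g_{t,\bsc}$ are then at most $1/n$ plus the error for $g_{1,\bsc}$.

With $r=\lceil4\log_2n\rceil$, divide the coordinates into blocks
\begin{align}\label{eq:blocks}
\begin{split}
B_0&=\{j:\sigma_j^2\ge1\},\qquad B_{r+1}=\{j:\sigma_j^2<2^{-r}\},\\
B_k&=\{j:2^{-k}\le\sigma_j^2<2^{1-k}\},\quad1\le k\le r,
\end{split}
\end{align}
ignoring empty ones. Each block is a union of factors, so the blocks are independent. Let $R_k^2=\sum_{j\in B_k}\sigma_j^2$. Write $g=g_{t,\bsc}$ as $\prod_kg^{(k)}$, where $g^{(k)}$ is a Gaussian RBF in the coordinates $B_k$, and put $f_i^{(k)}=\prod_{\ell<k}g^{(\ell)}(\bsx_i)$. Telescoping gives
\begin{align}\label{eq:tele}
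\sum_{i=1}^n\bigl(g(\bsx_i)-\e g\bigr)=\sum_{k=0}^{r+1}\Bigl[\,\sum_{i=1}^nf^{(k)}_i\bigl(g^{(k)}(\bsx_i)-\e g^{(k)}\bigr)\Bigr]\prod_{\ell>k}\e g^{(\ell)}.
\end{align}

We choose the coordinates of the nodes in the order $k=0,1,\dots,r+1$. Because $|B_0|\le K$, block $0$ is handled as in the case $d\le K$. Proposition~\ref{prop:middle} handles $1\le k\le r$, and Proposition~\ref{prop:last} handles $k=r+1$. Each choice makes the $k$'th bracket in~\eqref{eq:tele} $\lesssim1$ in absolute value for all $t\le1$ and all $\bsc$, and gives block $k$ of every node a norm of at most $\okap R_k$. Summing over the $r+2\lesssim1$ blocks gives both claims.
\end{proof}

\section{Generalized multiquadrics}\label{sec:mq}

Consider $f(\bsx)=(a+\Vert\bsx-\bsc\Vert^2)^p$. For $p<0$ and $a>0$, the function $f/a^p$ is a mixture of Gaussian RBFs, so its integration error is at most the radial discrepancy. For $p>0$ the function is unbounded and we measure relative error.

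\begin{corollary}\label{cor:mq}
Under the conditions of Theorem~\ref{thm:indep} or Theorem~\ref{thm:lc}, the nodes constructed above satisfy
$$
\Bigl|\frac1n\sum_{i=1}^nf(\bsx_i)-\e f(\bsx)\Bigr|\lesssim\frac{\e f(\bsx)}n
$$
for all $f(\bsx)=(a+\Vert\bsx-\bsc\Vert^2)^p$ with $0<p\le1$, $a\ge0$ and $\bsc\in\real^d$.
\end{corollary}
\begin{proof}
By continuity we can take $p<1$. Let $\Delta=\okap R+\Vert\bsc\Vert$. From~\eqref{eq:pz}, $\Delta^{2p}\lesssim\e f(\bsx)$. Let $\tilde\bsx$ equal $\bsx$ when $\Vert\bsx\Vert\le\okap R$ and $0$ otherwise. We have $|f(\bsx)-f(0)|\le(\Vert\bsx\Vert+\Vert\bsc\Vert)^{2p}$, which is at most $\Delta^{2p}(\Vert\bsx\Vert/(\okap R))^q$ when $\Vert\bsx\Vert>\okap R$. Therefore $|\e f(\bsx)-\e f(\tilde\bsx)|\le\Delta^{2p}/n$.

Put $\epsilon=\disc(\bsx_1,\dots,\bsx_n)+1/n$ and
$$
h(t)=\frac1n\sum_{i=1}^ng_{t,\bsc}(\bsx_i)-\e g_{t,\bsc}(\tilde\bsx).
$$
The function $H(\zeta)=h(\zeta^2/\Delta^2)$ is entire and even, with $H(0)=0$. It is bounded by $\epsilon$ on the real line. By~\eqref{eq:nodenorm}, it is bounded by $2\exp((\mathrm{Im}\,\zeta)^2)$ everywhere. The three lines theorem on a strip of height $\sqrt{\log n}$ gives $|H(\zeta)|\le\epsilon(2n^2)^{1/\log n}\le C\epsilon$ for $|\mathrm{Im}\,\zeta|\le1/\sqrt{\log n}$. Cauchy's estimate then gives $|H''|\le C\epsilon\log n$ on the real line. It follows that
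$$
|h(t)|\le C\epsilon\min(1,t\Delta^2\log n),\quad t\ge0.
$$
Now use $u^p=\frac{p}{\Gamma(1-p)}\int_0^\infty(1-e^{-tu})t^{-1-p}\rd t$ to get
$$
\Bigl|\frac1n\sum_{i=1}^nf(\bsx_i)-\e f(\tilde\bsx)\Bigr|\le\frac p{\Gamma(1-p)}\int_0^\infty\frac{|h(t)|}{t^{1+p}}\rd t\le\frac{C\epsilon(\Delta^2\log n)^p}{\Gamma(2-p)}\lesssim\frac{\Delta^{2p}}n.\qedhere
$$
\end{proof}

\section{Lower bounds and Keister's function}\label{sec:lower}

When $\bsx$ has no atoms, taking $\bsc=\bsx_1$ and $t\to\infty$ shows that $\disc\ge1/n$. So the exponent of $n$ in Theorem~\ref{thm:lc} is the best possible. Part (a) below shows that a single wide Gaussian already forces this. Parts (b) and (c) show that the rate does not extend to some neighboring classes.

\begin{theorem}\label{thm:lower}
Let $\bsx\sim\dnorm(0,I_d)$. Consider any rule $\sum_{i=1}^nw_if(\bsx_i)$ with nonnegative weights summing to one, and let $\epsilon$ be the supremum of its error over a class of functions $f$.
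\begin{enumerate}
\item[(a)] For the functions $g_{1/d,\bsc}$ with $\bsc\in\real^d$, we have $\epsilon\ge1/(16n)-C/d$.
\item[(b)] If $d>n$, then $\epsilon\ge1-e^{-1/8}$ for the ridge functions $\cos(\theta^\tran\bsx/2)$ with $\Vert\theta\Vert=1$. The same holds for the translates $\cos(\Vert\bsx-\bsc\Vert/2)$ of Keister's function.
\item[(c)] If $d\ge2n$, then $\epsilon\ge1/(C\sqrt n)$ for the functions $\exp(-\sum_jt_j(x_j-c_j)^2)$ with arbitrary $t_j\ge0$ and $c_j\in\real$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), rescale so that $\bsx\sim\dnorm(0,I/d)$ and $t=1$. Then
$$
\e g_{1,\bsc}(\bsx)=(1+2/d)^{-d/2}\exp\bigl(-\Vert\bsc\Vert^2/(1+2/d)\bigr).
$$
So $F(\bsc)=\sum_iw_ig_{1,\bsc}(\bsx_i)$ is within $\eta=\epsilon+C/d$ of $\exp(-1-\Vert\bsc\Vert^2)$ for all $\bsc$. We can suppose that $\eta\le1/10$. Taking $\bsc=0$ gives $\sum_iw_i(1-e^{-\Vert\bsx_i\Vert^2})\ge1/2$. Also
$$
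2\eta\ge\frac{F(\bsc)+F(-\bsc)}2-e^{-\Vert\bsc\Vert^2}F(0)=\sum_iw_ie^{-\Vert\bsx_i\Vert^2-\Vert\bsc\Vert^2}\bigl(\cosh(2\bsx_i^\tran\bsc)-1\bigr).
$$
Every term is nonnegative, so $\bsc=\bsx_i$ gives $4\eta\ge w_i(1-e^{-2\Vert\bsx_i\Vert^2})^2$. Summing over $i$ and using Jensen's inequality gives $4n\eta\ge1/4$.

For (b), take $\theta$ orthogonal to all the nodes. The rule gives $1$ for $\cos(\theta^\tran\bsx/2)$, whose mean is $e^{-1/8}$. That function is the bounded pointwise limit of $\cos(\Vert\bsx-4\pi k\theta\Vert/2)$ as the integer $k\to\infty$.

For (c), let $\chi(u)=e^{-(u-1)^2}-e^{-(u+1)^2}$. Each $\chi(x_j)\chi(x_\ell)$ is a linear combination of four functions in the class, with coefficients in $[-1,1]$. The means of these products for $j,\ell\le2n$ form the matrix $\gamma I$ for a constant $\gamma>0$. Their estimates form a matrix of rank at most $n$, whose Frobenius distance from $\gamma I$ is at least $\gamma\sqrt n$. Hence $8n\epsilon\ge\gamma\sqrt n$.
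\end{proof}

In part (b) we have scaled the function of \cite{kei96} as \cite{ho23} do. Part (c) is the rank argument behind the bound of \cite{wel74}.

\section{Discussion}\label{sec:disc}

Lipschitz ridge functions have bounded mean dimension \citep{ho20}, and yet no single rule integrates all of them accurately once $d>n$. The RBFs that are positive definite in every dimension admit a single rule with nearly the best possible rate. Gaussian RBFs of large mean dimension are included, but our bound for them is on absolute error. It says little about relative error for a narrow RBF whose integral is below $1/n$.

The requirement of equal weights matters. With signed weights and one fixed kernel, the rate $1/n$ follows from a standard greedy argument in the style of \cite{dt96}. Start with a Monte Carlo rule whose residual has squared norm at most $1/n$ in the native Hilbert space. Adding a node where the residual is largest, with the appropriate signed weight, lowers that squared norm by the square of the uniform error. So the uniform error is $O(1/n)$ at one of the next $n$ steps. That step is not available to a QMC rule.

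Our theorems are existence results. We have not optimized the power of $\log n$ or studied the cost of computing the nodes. We do not know whether scrambled nets or lattice rules have comparable radial discrepancy. We also do not know whether Theorem~\ref{thm:lc} holds for every log-concave distribution, because~\eqref{eq:tele} uses independence between directions with very different variances.

\appendix

\section{Gaussians of all bandwidths}\label{sec:band}

Gaussian RBFs of one bandwidth lie in the unit ball of one Hilbert space. The next lemma shows that on a finite point set, a single space serves for all bandwidths at logarithmic cost. The proof combines an entropy gain inequality of \cite{bdw16}, which we rederive, with Rademacher--Menshov chaining.

\begin{lemma}\label{lem:embed}
Let $\bsy_1,\dots,\bsy_N\in\real^m$ with $N\ge3$, and let $\cf\subset\real^N$ consist of the vectors $(g_{t,\bsc}(\bsy_i))_{i\le N}$ for $t\ge0$ and $\bsc\in\real^m$.
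\begin{enumerate}
\item[(a)] There are $\varphi_i\in\real^N$ with $\Vert\varphi_i\Vert\le1$ such that each $f\in\cf$ can be written $f_i=\psi^\tran\varphi_i$ with $\Vert\psi\Vert\le C\log^{3/2}N$.
\item[(b)] Some subset of $\cf$ with at most $(2N^2+1)^{m+2}$ elements approximates every $f\in\cf$ to within $1/N$ in each coordinate.
\end{enumerate}
\end{lemma}
\begin{proof}
For (b), note that $t\Vert\bsy_i-\bsc\Vert^2$ is linear in $(t,t\bsc,t\Vert\bsc\Vert^2)\in\real^{m+2}$. The $N^2$ hyperplanes on which one of these functions equals $\log(N/\ell)$, for $1\le\ell\le N$, determine at most $(2N^2+1)^{m+2}$ sign patterns. Take one pair $(t,\bsc)$ for each pattern that occurs.

For (a), we can assume that the points are distinct. Let $G_t$ have entries $\exp(-t\Vert\bsy_i-\bsy_j\Vert^2)$. Fix a probability vector $p$ with positive entries, and let $\rho_t$ have entries $\sqrt{p_ip_j}\,(G_t)_{ij}$. It has trace one and is positive definite for $t>0$. Its entropy $S(t)=-\tr(\rho_t\log\rho_t)$ is continuous, with $S(0)=0$ and $S(t)<\log N$.

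The entrywise product map $X\mapsto G_s\circ X$ is positive, unital and self-adjoint, and it sends $\rho_t$ to $\rho_{t+s}$. The logarithm is operator concave, so the operator Jensen inequality \citep{choi74} gives $G_s\circ\log\rho_{t+s}\preceq\log\rho_{t+2s}$. For $s,t>0$ it follows that
\begin{align*}
S(t+s)-S(t)&=\tr\bigl(\rho_t(\log\rho_t-G_s\circ\log\rho_{t+s})\bigr)\\
&\ge\tr\bigl(\rho_t(\log\rho_t-\log\rho_{t+2s})\bigr)\ge\Vert\rho_t^{1/2}-\rho_{t+2s}^{1/2}\Vert_F^2.
\end{align*}
The last step applies $\alpha\log(\alpha/\beta)\ge2\alpha-2\sqrt{\alpha\beta}$ to pairs of eigenvalues. Thus $S$ is nondecreasing, and $\Vert\rho_t^{1/2}-\rho_{t'}^{1/2}\Vert_F^2\le|S(t)-S(t')|$ for all $t,t'\ge0$. We can therefore write $\rho_t^{1/2}=X(S(t))$, where $\Vert X(u)-X(u')\Vert_F^2\le|u-u'|$ on the range of $S$.

Let $k=\lceil\log_2(N\log N)\rceil$. For $u$ in the range of $S$, let $u_\ell$ be $u$ rounded down to a multiple of $2^{-\ell}\log N$. Then
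$$
X(u)=X(0)+\sum_{\ell=1}^k\bigl(X(u_\ell)-X(u_{\ell-1})\bigr)+\bigl(X(u)-X(u_k)\bigr).
$$
As $u$ varies, at most $2^\ell$ increments $E_{\ell,j}$ occur at level $\ell$, each with $\Vert E_{\ell,j}\Vert_F^2\le2^{-\ell}\log N$. The square of the final term is $\preceq I/N$. By the Cauchy--Schwarz inequality, for every $t$,
$$
\rho_t\preceq Y:=(k+2)\Bigl(\rho_0+\sum_{\ell,j}E_{\ell,j}^2+I/N\Bigr),\qquad\tr(Y)\le\Lambda:=C\log^3N.
$$
Dividing $Y_{ij}$ by $\sqrt{p_ip_j}$ gives a matrix $G$ with $G_t\preceq G$ for all $t$ and $\sum_ip_iG_{ii}\le\Lambda$.

The diagonals of the matrices that dominate every $G_t$ form a convex set. Suppose that none has all entries below $3\Lambda$. A separating hyperplane then gives a probability vector $p$ with $\sum_ip_iG_{ii}\ge3\Lambda$ for every such $G$. Averaging $p$ with the uniform vector contradicts the previous paragraph. So there is a dominating $G$ with $\max_iG_{ii}\le3\Lambda$.

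Finally, if $f_i=g_{t,\bsc}(\bsy_i)$, then adjoining the point $\bsc$ and taking a Schur complement shows that $ff^\tran\preceq G_t\preceq G$. Hence $f=G^{1/2}v$ for some $\Vert v\Vert\le1$. Take $\varphi_i$ to be column $i$ of $(G/(3\Lambda))^{1/2}$.
\end{proof}

With this lemma, the halving argument of \cite{pt20} applies to radial discrepancy.

\begin{proposition}\label{prop:low}
For any distribution on $\real^m$ and any $n\ge3$, there are $n$ nodes in its support with radial discrepancy at most $C\sqrt m\log^2(n)/n$.
\end{proposition}
\begin{proof}
Each $g_{t,\bsc}$ with $t>0$ is an average of indicators of balls. By the Glivenko--Cantelli theorem for balls, for large $k$ some sample of $2^kn$ points has discrepancy at most $1/n$.

Given $N$ points with $N$ even, take $\varphi_i$ from Lemma~\ref{lem:embed}. \cite{bdgl18} show that for any vectors of norm at most one there are random signs $\epsilon_i$ with $\e\exp(\psi^\tran\sum_i\epsilon_i\varphi_i)\le\exp(20\Vert\psi\Vert^2)$ for all $\psi$. A union bound over the subset in Lemma~\ref{lem:embed}(b) gives signs with $|\sum_i\epsilon_if_i|\le C\sqrt m\log^2N$ for all $f\in\cf$. The vector of ones is in $\cf$, so changing at most that many signs makes exactly half of them positive.

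Keeping the positive half changes each average by at most $C\sqrt m\log^2(N)/N$. Sum this over $N=2n,4n,\dots,2^kn$.
\end{proof}

\section{Coupled localization}\label{sec:loc}

We begin with the cancellation step. Its bound does not grow with $n$.

\begin{lemma}\label{lem:couple}
Let $A_1,\dots,A_n\in\real^{M\times m}$ and $\lambda>0$ satisfy $\Vert A_i\Vert\le\lambda$. There are matrices $U_i\in\real^{m\times(M+nm)}$, depending smoothly on $A_1/\lambda,\dots,A_n/\lambda$, with
$$
U_iU_i^\tran=I_m\quad\text{and}\quad\Bigl\Vert\sum_{i=1}^nA_iU_i\Bigr\Vert\le2\lambda.
$$
\end{lemma}
\begin{proof}
Take $\lambda=1$. Let $\xi=(Z_0,\xi_1,\dots,\xi_n)$ be standard Gaussian in $\real^{M+nm}$, and define
$$
W_i=-\tfrac12A_i^\tran Z_{i-1}+\bigl(I-\tfrac14A_i^\tran A_i\bigr)^{1/2}\xi_i,\qquad Z_i=Z_{i-1}+A_iW_i.
$$
If $\cov(Z_{i-1})=I$, then $\cov(W_i)=I$ and
$$
\cov(Z_i)=\bigl(I-\tfrac12A_iA_i^\tran\bigr)^2+A_i\bigl(I-\tfrac14A_i^\tran A_i\bigr)A_i^\tran=I.
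$$
Define $U_i$ by $W_i=U_i\xi$. Then $\sum_iA_iU_i\xi=Z_n-Z_0$, whose covariance is $\preceq4I$.
\end{proof}

Next we recall stochastic localization in its filtering form; see \cite{kl24}. Let $\bsz\in\real^m$ have finite variance. Put $\theta(s)=s\bsz+B(s)$ for an independent standard Brownian motion $B$. Given the path up to time $s>0$, the distribution of $\bsz$ is its original one reweighted by $\exp(\theta^\tran\bsz-s\Vert\bsz\Vert^2/2)$ at $\theta=\theta(s)$. We write $\e_{s,\theta}$, $\var_{s,\theta}$ and $\cov_{s,\theta}$ for moments under this distribution. They are smooth in $(s,\theta)$ for $s>0$. For a standard Brownian motion $W$ and bounded $h$,
\begin{align}\label{eq:sde}
\mathrm{d}\theta=\e_{s,\theta}(\bsz)\rd s+\mathrm{d}W\quad\text{and}\quad\mathrm{d}\,\e_{s,\theta}(h)=\cov_{s,\theta}(h,\bsz)\rd W.
\end{align}
As $s\to\infty$, $\theta(s)/s\to\bsz$ and $\e_{s,\theta(s)}(h)\to h(\bsz)$ almost surely.

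By a coupling we mean $n$ processes $\theta_i$ on an interval $[s_1,\infty)$ with $s_1>0$, each distributed as $\theta$ on that interval, with any dependence among them.

\begin{lemma}\label{lem:loc}
Let $\Phi_1,\dots,\Phi_n:\real^m\to\real^M$ be bounded and continuous, and put $A_i(s)=\cov_{s,\theta_i(s)}(\Phi_i,\bsz)$. Suppose that for some $v>0$, every coupling satisfies
\begin{align}\label{eq:qv}
\Pr\Bigl(\int_{s_1}^\infty\max_i\Vert A_i(s)\Vert^2\rd s>v\Bigr)\le\frac15.
\end{align}
Let $\Psi$ be a nonempty finite subset of the unit ball of $\real^M$. Then there are random $\bsz_1,\dots,\bsz_n$, each distributed as $\bsz$, such that with probability at least $1/2$,
$$
\max_{\psi\in\Psi}\Bigl|\psi^\tran\sum_{i=1}^n\bigl(\Phi_i(\bsz_i)-\e\Phi_i(\bsz)\bigr)\Bigr|\le C\sqrt{v\log(2|\Psi|)}.
$$
\end{lemma}
\begin{proof}
Let $V(s)=\sum_i(\e_{s,\theta_i(s)}\Phi_i-\e\Phi_i)$. Start with independent copies $\theta_i(s_1)$ of $\theta(s_1)$. As $s_1\to0$ we have $V(s_1)\to0$ in probability. Fix $s_1$ so that $\Vert V(s_1)\Vert\le\sqrt v$ with probability at least $9/10$.

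For $s\ge s_1$, take $U_i(s)$ from Lemma~\ref{lem:couple} applied to the $A_i(s)$ with $\lambda(s)=\max_i\Vert A_i(s)\Vert+\sqrt v\,e^{-s}$. With a single standard Brownian motion $\widetilde B$ in $\real^{M+nm}$, independent of the starting values, solve
$$
\mathrm{d}\theta_i=\e_{s,\theta_i}(\bsz)\rd s+U_i\rd\widetilde B,\quad1\le i\le n.
$$
The coefficients are locally Lipschitz. By L\'evy's characterization, each $\int U_i\rd\widetilde B$ is a standard Brownian motion. So each $\theta_i$ solves the first equation in~\eqref{eq:sde}. By uniqueness, it does not explode and is distributed as $\theta$. Thus we have a coupling, and $\bsz_i=\lim_{s\to\infty}\theta_i(s)/s$ is distributed as $\bsz$. Moreover $V(\infty)=\sum_i(\Phi_i(\bsz_i)-\e\Phi_i)$.

By~\eqref{eq:sde}, $\mathrm{d}V=\sum_iA_iU_i\rd\widetilde B$. Outside the single event in~\eqref{eq:qv}, every martingale $\psi^\tran V$ with $\psi\in\Psi$ has total quadratic variation at most $4\int\lambda^2\rd s\le12v$. The probability that a continuous martingale moves by more than $u$ while its quadratic variation is at most $12v$ is at most $2\exp(-u^2/(24v))$. Take $u^2=24v\log(20|\Psi|)$ and sum over $\Psi$. The total failure probability is at most $1/10+1/5+1/10$.
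\end{proof}

\section{Bounds for the blocks}\label{sec:blocks}

Throughout this appendix, $\bsx$ satisfies the conditions of Theorem~\ref{thm:indep} or Theorem~\ref{thm:lc}.

\subsection{Narrow Gaussians}

\begin{proposition}\label{prop:narrow}
The implication~\eqref{eq:narrow} holds for $K=C\kappa^4\log^4n$.
\end{proposition}
\begin{proof}
The mean of $g_{t,\bsc}$ is a product over factors. Write a factor of dimension $m$ as $\sigma\bsz$ with $\bsz$ isotropic, and let $w=m\min(1,t\sigma^2)$. The values $w$ sum to at least $K$. This factor contributes at most $\e\exp(-wY/m)$, where $Y=\Vert\bsz-\bsc'\Vert^2$ for some $\bsc'$. By~\eqref{eq:pz},
\begin{align}\label{eq:onefactor}
\e\exp(-wY/m)\le1-\frac{1-e^{-w/2}}{16\kappa^4}\le\exp\Bigl(-\frac{\min(1,w)}{48\kappa^4}\Bigr).
\end{align}
Let $w_0=C_0\log^3n$ for a large absolute constant $C_0$, and let $K=48\kappa^4w_0\log n$. If every factor has $w\le w_0$, then $\min(1,w)\ge w/w_0$, and multiplying the bounds~\eqref{eq:onefactor} gives at most $1/n$.

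Otherwise some factor has $m\ge w>w_0$, and that factor is log-concave. The function $\sqrt Y$ is $1$-Lipschitz and $\e Y\ge m$, so~\eqref{eq:kls} gives $\e\sqrt Y\ge3\sqrt m/4$. By~\eqref{eq:conc},
$$
\e\exp(-wY/m)\le e^{-w/4}+C\exp\bigl(-\sqrt{m/\log(2m)}/C\bigr)\le1/n.\qedhere
$$
\end{proof}

\subsection{The middle blocks}

From here on we assume~\eqref{eq:scale} and use the blocks~\eqref{eq:blocks}. Fix $k\ge1$. Let $\bsy\in\real^m$ be the subvector of $\bsx$ in block $B_k$, so that $R_k^2=\e\Vert\bsy\Vert^2\le K$. The coordinates of the nodes in earlier blocks have been fixed. Let $\cf\subset\real^n$ and $\varphi_1,\dots,\varphi_n$ come from Lemma~\ref{lem:embed} for those coordinates. If there are no earlier coordinates, $\cf$ holds only the vector of ones. We seek $\bsy_1,\dots,\bsy_n$ with $\Vert\bsy_i\Vert\le\okap R_k$ and
\begin{align}\label{eq:goal}
\sup_{f\in\cf}\ \sup_{0\le t\le1,\ \bsc\in\real^m}\Bigl|\sum_{i=1}^nf_i\bigl(g_{t,\bsc}(\bsy_i)-\e g_{t,\bsc}(\bsy)\bigr)\Bigr|\lesssim1.
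\end{align}

\begin{proposition}\label{prop:middle}
Such points exist for $1\le k\le r$.
\end{proposition}
\begin{proof}
Put $a=2^{1-k}$ and $J=2^kK$. The variances in $B_k$ are at most $a$. By~\eqref{eq:scale}, the blocks $B_0,\dots,B_k$ contain at most $J$ coordinates. Note that $aJ=2K\lesssim1$ and $J\lesssim n^4$.

\emph{Reduction to finitely many functions.} Suppose that $\Vert\bsy_i\Vert\le\okap R_k$ for all $i$. For $t\le n^{-2}$, the Lipschitz property makes each term in~\eqref{eq:goal} $\lesssim1/n$.

Cover $[n^{-2},1]$ by dyadic intervals. For $u\ge0$, the function $t\mapsto e^{-tu}$ is bounded by one in the right half plane. So on each interval, interpolation at $\lceil C\log n\rceil$ Chebyshev points has error at most $1/n$, uniformly in $u$, and has Lebesgue constant $\lesssim1$ \citep[Chapters 8 and 15]{tre13}. It is therefore enough to treat $t$ in the set $\ct\subset[n^{-2}/2,1]$ of interpolation points, and $|\ct|\lesssim1$.

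If $t\in\ct$ and $\Vert\bsc\Vert>\okap R_k+n\sqrt{2\log n}$, then $g_{t,\bsc}\le1/n$ on the ball of radius $\okap R_k$. By~\eqref{eq:tail}, the sum in~\eqref{eq:goal} is then at most $2$ in absolute value. Replace the remaining centers by a $1/n$-net, and replace $\cf$ by the subset in Lemma~\ref{lem:embed}(b). This changes the sum by at most $3$. We are left with a finite set of triples $(f,t,\bsc)$, and the logarithm of its size is $\lesssim J$.

\emph{Features.} Let $\zeta_t$ be a Hilbert space feature map with $\langle\zeta_t(\bsy),\zeta_t(\bsc)\rangle=g_{t,\bsc}(\bsy)$. Differentiating the kernel shows that its first and second derivatives in a unit direction have squared norms $2t$ and $12t^2$. Standardize by $z_j=y_j/\sigma_j$. Let $\Phi(\bsz)$ be the orthogonal projection of $\bigoplus_{t\in\ct}\zeta_t(\bsy)$ onto the span of the finitely many $\zeta_t(\bsc)$ that we retained. For every unit vector $\psi$, the function $h=\psi^\tran\Phi$ satisfies
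\begin{align}\label{eq:deriv}
\Vert\nabla h(\bsz)\Vert^2\lesssim a\quad\text{and}\quad|\partial_j^2h(\bsz)|\lesssim a.
\end{align}
Put $\Phi_i=\varphi_i\otimes\Phi$. For each retained triple there is a vector $\psi$ with $\Vert\psi\Vert\lesssim1$ and $f_ig_{t,\bsc}(\bsy)=\psi^\tran\Phi_i(\bsz)$ for all $i$.

We claim that~\eqref{eq:qv} holds with $v\lesssim a$. Given the claim, Lemma~\ref{lem:loc} makes all the retained sums $\lesssim\sqrt{aJ}\lesssim1$ with probability at least $1/2$. By~\eqref{eq:tail}, all $\Vert\bsy_i\Vert\le\okap R_k$ with probability at least $9/10$. Both events can occur together, which proves the proposition.

To prove the claim, note that the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:abound}
\Vert A_i(s)\Vert^2\le\Vert\cov_{s,\theta_i}(\bsz)\Vert\,\sup_h\var_{s,\theta_i}(h),
\end{align}
with $h$ ranging over the functions in~\eqref{eq:deriv}.

\emph{Independent components.} Here each reweighted distribution is a product. Let $\bsz,\bsz',\bsz''$ be independent draws from the one at $(s,\theta_i(s))$, and put $b_i(s)^4=\max_j\e_{s,\theta_i}(z_j-z_j')^4$. Taylor expansion about $\bsz$ gives
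$$
|h(\bsz_{-j}{:}z_j')-h(\bsz_{-j}{:}z_j'')|\lesssim|\partial_jh(\bsz)|\,|z_j'-z_j''|+a(z_j'-z_j)^2+a(z_j''-z_j)^2.
$$
By~\eqref{eq:es}, \eqref{eq:deriv} and $ma\lesssim1$, we get $\var_{s,\theta_i}(h)\lesssim ab_i^2+ma^2b_i^4\lesssim a(b_i^2+b_i^4)$. Then~\eqref{eq:abound} gives
$$
\Vert A_i(s)\Vert^2\lesssim a\,b_i(s)^4\,(1+b_i(s)^2).
$$

Each $\e_{s,\theta_i}|z_j|^q$ is a nonnegative martingale with mean at most $\kappa^q$. By Doob's inequality and a union bound, with probability at least $9/10$,
$$
\sup_s\max_ib_i(s)\le2\kappa(10nm)^{1/q}\lesssim1.
$$
For large $s$ we use that $z_j-\theta(s)_j/s\sim\dnorm(0,1/s)$ unconditionally. For any $p\ge4$, we have $b_i^p\le2^p\sum_j\e_{s,\theta_i}|z_j-\theta_i(s)_j/s|^p$. Taking $p=4\log(nm)$ and using Jensen's inequality,
$$
\e\max_ib_i(s)^4\le16(nm)^{4/p}(Cp/s)^2\lesssim s^{-2}.
$$
By Markov's inequality, $\int_{\max(1,s_1)}^\infty\max_ib_i^4\rd s\lesssim1$ with probability at least $9/10$. Together with the bound on $\sup_sb_i$, this proves the claim.

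\emph{Log-concave factors.} Here $\bsz$ is isotropic and log-concave. We use the covariance bound for its localization process \citep{kl24},
$$
\Pr\bigl(\Vert\cov_{s,\theta(s)}(\bsz)\Vert\ge2\text{ for some }s\le s_0\bigr)\le e^{-1/(Cs_0)},
$$
which holds for $0<s_0\le1/(C\log^2(2m))$. Take $s_0=1/(C'\log^2(nm))$ with $C'$ large. Then with probability at least $9/10$, all $n$ covariances have norm at most $2$ up to time $s_0$. On that event, \eqref{eq:kls}, \eqref{eq:deriv} and~\eqref{eq:abound} give $\Vert A_i(s)\Vert^2\lesssim a$ for $s\le s_0$. For $s>s_0$, inequality~\eqref{eq:bl} bounds both factors in~\eqref{eq:abound} and gives $\Vert A_i(s)\Vert^2\lesssim a/s^2$. The integral in~\eqref{eq:qv} is then $\lesssim a(s_0+1/s_0)\lesssim a$, as claimed.
\end{proof}

\subsection{The last block}

In this block the variances are so small that, once the norm is fixed, only the linear part of an RBF needs to be balanced.

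\begin{proposition}\label{prop:last}
Points with $\Vert\bsy_i\Vert\le\okap R_k$ satisfying~\eqref{eq:goal} exist for $k=r+1$.
\end{proposition}
\begin{proof}
Every variance in this block is at most $n^{-4}$. First we show that $\var(\Vert\bsy\Vert^2)\lesssim n^{-2}$. Under Theorem~\ref{thm:indep} it is at most $\kappa^4\sum_{j\in B_k}\sigma_j^4\le\kappa^4Kn^{-4}$. Under Theorem~\ref{thm:lc}, a factor with dimension $\ell$ and covariance $\sigma^2I$ has $\sigma^2\ell\le K$. By~\eqref{eq:kls}, it contributes at most $C\sigma^4\ell\log(2\ell)\le C\sigma\sqrt K\,\sigma^2\ell$. These contributions sum to at most $CK^{3/2}n^{-2}$.

For $t\le1$, let $Z=t\Vert\bsy-\bsc\Vert^2$ and $\mu=\e Z=t(R_k^2+\Vert\bsc\Vert^2)$. Then
$$
\var(Z)\le2\var(\Vert\bsy\Vert^2)+8t\Vert\bsc\Vert^2n^{-4}\lesssim(1+\mu)n^{-2}.
$$
Because $|e^{-Z}-e^{-\mu}|\le C|Z-\mu|/(1+\mu)$, we get $|\e g_{t,\bsc}(\bsy)-e^{-\mu}|\lesssim1/n$. So we can replace the mean in~\eqref{eq:goal} by $e^{-\mu}$. If $m<n$, then $R_k^2\le n^{-3}$, and taking every $\bsy_i=0$ suffices.

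Now let $m\ge n$. Apply Lemma~\ref{lem:couple} to the one-column matrices $A_i=(\varphi_i,e_i)\in\real^{2n}$, where the $e_i$ are the standard basis vectors. The resulting unit row vectors span at most $n$ dimensions. We can therefore regard them as unit vectors $\omega_i\in\real^m$, and they satisfy
$$
\Bigl\Vert\sum_i\omega_i\omega_i^\tran\Bigr\Vert\le8\quad\text{and}\quad\sup_{f\in\cf}\Bigl\Vert\sum_if_i\omega_i\Bigr\Vert\lesssim1.
$$
Take $\bsy_i=R_k\omega_i$. Write $\bsc=\Vert\bsc\Vert\,\omega$ for a unit vector $\omega$ and put $\gamma_i=\omega_i^\tran\omega$. Then $g_{t,\bsc}(\bsy_i)=F(\gamma_i)$ for $F(\gamma)=\exp(-\mu+2tR_k\Vert\bsc\Vert\gamma)$. The Taylor coefficients of $F$ are nonnegative, and they sum to $F(1)\le1$. Hence
$$
\Bigl|\sum_if_i\bigl(F(\gamma_i)-e^{-\mu}\bigr)\Bigr|\le\Bigl|\sum_if_i\gamma_i\Bigr|+\sum_i\gamma_i^2\lesssim1.\qedhere
$$
\end{proof}

\end{document}
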